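\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\WIND}{\texttt{WIND}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\allowdisplaybreaks

\title{Exact WIND:\\ Query-Optimal Sampling from the Nash Policy for LLM Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-play alignment methods retrain a language model many times in order to approach the equilibrium of the KL-regularized win rate game. We show that this equilibrium can be sampled \emph{exactly}, with no training, from generations of the reference model and answers of a pairwise judge, and we determine the cost of doing so. Let $\beta$ be the regularization strength, and let $C$ bound the density of the equilibrium with respect to the reference model. For arbitrary noisy and non-transitive preferences, one exact sample takes $\widetilde O(C/\beta^2)$ generations and $\widetilde O(C/\beta^4)$ comparisons in expectation, whatever the number of possible responses. Both bounds are optimal up to logarithmic factors, even among samplers that are allowed a constant error. As a consequence, learning the equilibrium reduces to one round of supervised fine-tuning.
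\end{abstract}

\tableofcontents

\section{Introduction}

Best-of-$N$ (BoN) sampling aligns a large language model (LLM) by generating $N$ responses and keeping the one that a judge ranks first \cite{stiennon}. It needs no training, and its outputs can serve as targets for distillation \cite{sessa}. Yang et al.\ \cite{wind} related the limit of iterated BoN distillation to the equilibrium of the KL-regularized win rate game, which they call the win rate dominance (\WIND) policy. The same policy is the target of Nash learning from human feedback \cite{munos}, and it remains meaningful when preferences are cyclic.

In passing from BoN to \WIND, one loses the sampler. The \WIND{} policy tilts the reference model by the win rate against the \WIND{} policy itself. Rejection sampling would therefore need samples from the distribution it is trying to produce. Self-play escapes this circle by retraining repeatedly, and reaches the equilibrium only in the limit. One can instead solve the game among $N$ generated responses. But the equilibrium is a nonlinear function of the reference model, so the result is biased, and every pair has to be judged. This leads to the question:
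\begin{center}
\emph{Can a BoN-style rule output the \WIND{} policy exactly,\\ and how many generations and comparisons does it take?}
\end{center}

\subsection{Contributions}

We settle the question up to logarithmic factors. Write $\beta$ for the regularization strength and $C$ for a bound on the density ratio between the equilibrium and the reference model.
\begin{itemize}
\item We give an exact sampler with $\widetilde O(C/\beta^2)$ expected generations and $\widetilde O(C/\beta^4)$ expected comparisons (Theorem~\ref{thm:upper}). It uses no reward model, no function class, and no coverage of any policy other than the equilibrium. It judges only an $\widetilde O(1/C)$ fraction of the pairs it generates.
\item We prove that $\widetilde\Omega(C/\beta^2)$ generations and $\widetilde\Omega(C/\beta^4)$ comparisons are each necessary for total variation error $10^{-3}$, even with a deterministic judge (Theorem~\ref{thm:lower}). So exactness costs at most logarithmic factors, and there is no trade-off between the two resources.
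\item It follows that distillation need not be iterated. Running the sampler once per prompt yields i.i.d.\ data from the equilibrium, to which any guarantee for supervised learning applies.
\end{itemize}

\subsection{Related work}

\paragraph{Alignment by self-play.} The win rate game was proposed for alignment in \cite{munos,swamy}. With exact updates, its regularized version can be solved at a linear rate \cite{sokota,wind}. Finite-sample guarantees assume that the intermediate policies are representable \cite{wind,nan}, that the parametrization satisfies a Polyak--\L ojasiewicz condition \cite{wind,tiapkin}, or that the preference model lies in a known class \cite{wu,nan}. These methods return approximate equilibria.

\paragraph{Inference-time alignment.} For scalar rewards, coverage governs the cost of BoN and of rejection sampling \cite{block,huang}. The closest work to ours is by Hosseini, Mandal and Zhang \cite{hosseini}, who solve the unregularized game among $N$ generated responses and study the effect of an imperfect judge. Their guarantee takes $N$ of order at least $1/\min_y\pi_{\rm ref}(y|x)$, which is no smaller than the number of responses. They compare all pairs, and they ask whether active selection of pairs can reduce this cost. For the regularized game, our two theorems determine how much it can.

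\paragraph{Exact simulation and bias reduction.} Bernoulli factories \cite{keane,nacu} can sample a Gibbs distribution whose energies are given by noisy observations \cite{dughmi}. Here the energies depend on the unknown distribution. Our correction stages use the nested lower envelopes of \cite{nacu,latuszynski}. Bias of any fixed order can be removed by extrapolation for mean-field particle systems \cite{chassagneux}, and by iterated bootstrap for smooth functionals \cite{koltchinskii}. Cancelling bias with complex noise goes back to Stefanski \cite{stefanski}, and our weights come from M.~Riesz's interpolation formula \cite{riesz}. We also borrow random thresholds from Poisson process sampling \cite{maddison}, path following from the computation of logit equilibria \cite{turocy}, and the idea of reading few columns of a game from \cite{grigoriadis}.

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$, $\one$ for the all-ones vector, and $\langle a,b\rangle=\sum_i\bar a_ib_i$ for complex vectors. $O(\cdot)$ hides absolute constants, and $\widetilde O,\widetilde\Omega$ hide fixed powers of $\log(2C/\beta)$. Proofs are in the appendix.

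\section{Preliminaries}

\subsection{The win rate game}

Fix a prompt $x$ and a finite response set $\mathcal Y$, and let $\mu=\pi_{\rm ref}(\cdot|x)$. A preference model is any $P:\mathcal Y^2\to[0,1]$ with $P(y,y')+P(y',y)=1$. This includes the reward-induced preferences of \cite{wind}. For $\beta\in(0,1]$, the \WIND{} policy is the unique solution \cite{munos,wind} of
\[
\pi^\star=\arg\max_\pi\ \pi^\top P\pi^\star-\beta\,\mathrm{KL}(\pi\|\mu).
\]
Put $L=1/\beta$ and $K=P-\frac12$. The matrix $K$ is skew-symmetric with entries in $[-\frac12,\frac12]$, and the condition above reads
\begin{equation}\label{eq:fixed}
\pi^\star=\mu\,e^{u^\star},\qquad u^\star=LK\pi^\star-\lambda^\star\one,\qquad \textstyle\sum_y\pi^\star(y)=1 .
\end{equation}
We call $u^\star$ the \emph{log-density} of the game $(K,\mu)$. Equation \eqref{eq:fixed} defines it also where $\mu$ vanishes, and implies $\norm{u^\star}_\infty\le L$.

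\subsection{Generations and comparisons}

A sampler has two operations. A \emph{generation} is an independent draw from $\mu$. A \emph{comparison} of two generated responses $y,y'$ returns a number in $[0,1]$ with mean $P(y,y')$, independently of all other comparisons. The sampler must output a generated response. It knows $\beta$ and the constant below.

\begin{asmp}[coverage of the equilibrium]\label{asmp:cov}
$\pi^\star(y)\le C\mu(y)$ for all $y$, where $C\ge1$.
\end{asmp}
The choice $C=e^{1/\beta}$ is always valid. Given draws $y_1,y_2,\dots$, our samplers compare each pair of indices at most once, presenting the pair in random order. We record the answer minus $\frac12$ in a skew-symmetric matrix $\widehat K$, called the \emph{tournament}.

\section{The Cost of Sampling the Equilibrium}

\begin{thm}[exact sampling]\label{thm:upper}
Under Assumption~\ref{asmp:cov}, Algorithm~\ref{alg:exact} stops almost surely, and its output has law exactly $\pi^\star$. For an absolute constant $c$, it uses in expectation
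\[
O\Big(\frac{C}{\beta^2}\log^c\frac{2C}{\beta}\Big)\ \text{generations}\qquad\text{and}\qquad O\Big(\frac{C}{\beta^4}\log^c\frac{2C}{\beta}\Big)\ \text{comparisons}.
\]
\end{thm}

\begin{thm}[matching lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $C\ge16$, $\Lambda=\log(C/\beta)$ and $\beta\Lambda^2\le c$. Suppose a sampler is within $10^{-3}$ of $\pi^\star$ in total variation on every instance satisfying Assumption~\ref{asmp:cov}. Then its worst-case expected numbers of generations and of comparisons are at least
\[
\frac{c\,C}{\beta^2\Lambda^3}\qquad\text{and}\qquad\frac{c\,C}{\beta^4\Lambda^5},
\]
respectively. This holds even if $\mu$ is uniform and the judge is deterministic.
\end{thm}

The rates have a simple reading. To know the weight of one response up to a constant factor, we need its win rate to accuracy $\beta$, and hence $\beta^{-2}$ opponents typical of $\pi^\star$. Only one generation in $C$ is such an opponent, and recognizing one takes $\beta^{-2}$ comparisons per generation. Theorem~\ref{thm:upper} says that this regress stops after two steps, because the opponents can serve to evaluate each other.

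\paragraph{Distillation in one round.} Suppose Assumption~\ref{asmp:cov} holds at every prompt. Draw $T$ prompts from the prompt distribution $\rho$ and run the sampler on each. The resulting pairs are i.i.d.\ from $\rho(x)\pi^\star(y|x)$. For example, if a finite class $\Pi$ contains $\pi^\star$, then with probability $1-\delta$ the maximum likelihood policy $\widehat\pi$ satisfies
\[
h^2(\widehat\pi):=\E_{x\sim\rho}\sum_y\big(\sqrt{\widehat\pi(y|x)}-\sqrt{\pi^\star(y|x)}\big)^2\le\frac{2\log(|\Pi|/\delta)}{T}.
\]
This is the classical bound: the square root of the likelihood ratio of $\pi$ to $\pi^\star$ has mean $(1-h^2(\pi)/2)^T$, and one applies Markov's inequality and a union bound. No intermediate policy has to be represented, and the factor of at least $e^{2/\beta}$ in the sample complexity of \cite[Theorem~4]{wind} does not appear.

\section{Exact WIND}

We first build a sampler whose relative error is exponentially small in a parameter $n$, and then remove the error. We fix a large absolute integer $c_1$, and after it a large absolute constant $c_0$. For an even integer $n\ge c_0\log(2C/\beta)$, set
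\[
t=\lceil L^2\rceil n^{c_1},\qquad \Theta=4nC,\qquad m=\lceil Cn^2\rceil,\qquad \gamma=\Gamma(1-1/n)\in[1,2].
\]
We write $a\lesssim b$ if $a\le n^{c}b$ for an absolute $c$ that does not depend on $c_0,c_1$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Two consequences are used throughout. A quantity that is $\lesssim L^2/t$ is below any prescribed negative power of $n$. Any fixed polynomial in $n,t,C$ is at most $e^{n/100}$.

\subsection{A sparse game with complex weights}

\paragraph{Removing the bias.} The bias of a weighted sample comes from the second and higher moments of the weights. Complex weights can make these moments vanish. We also need them to lie in the right half-plane, since this keeps the game monotone.

\begin{lm}[weights]\label{lm:weights}
Let $\zeta$ take each value $\frac n2(1-z)$, where $z^n=-1$, with probability $|\frac n2(1-z)|^{-2}$. This is a probability distribution, invariant under conjugation, and
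\[
\E\zeta=1,\qquad \E\zeta^k=0\quad(2\le k\le n),\qquad 1\le|\zeta|\le n,\qquad \tfrac{\pi}{2n}\le|\arg\zeta|\le\tfrac\pi2-\tfrac\pi{2n}.
\]
\end{lm}

\paragraph{Making the solution sparse.} Each candidate also receives a random threshold $\theta>0$, and we replace its factor $e^u$ by $\varphi(u-\log\theta)$, where $\varphi(v)=\exp(v/n-e^{-v})$. This is negligible once $\theta$ exceeds $n|e^u|$. It is nevertheless correct on average, because
\begin{equation}\label{eq:average}
\int_0^\infty\varphi(u-\log\theta)\,d\theta=\gamma e^u\qquad(|\im u|<\pi/2).
\end{equation}
Let $\Sigma=\{z:|\arg z|\le n^{-3}\}\cup\{0\}$. By Lemma~\ref{lm:link} in the appendix, $\varphi$ has a holomorphic inverse $\chi$ on $\Sigma\setminus\{0\}$.

\paragraph{The game.} Give candidate $i$ a threshold $\theta_i$, a copy $\zeta_i$ of $\zeta$, and a number $U_i\in(0,1]$. Define
\[
W_i=\frac{3U_i^2\zeta_i}{t\gamma},\qquad \cC_i=\zeta_i\Sigma,\qquad G_i(z)=\chi(z/W_i+e^{-n})+\log\theta_i\quad(z\in\cC_i).
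\]
A pair $(p,u)$ solves the \emph{sparse game at level} $\ell\in[0,L]$ if, for some $\lambda\in\mathbb C$,
\begin{align}
&p_i\in\cC_i,\qquad \textstyle\sum_ip_i=1,\qquad u=\ell\widehat Kp-\lambda\one,\label{eq:linear}\\
&\re\big[\,\overline{(z-p_i)}\,(u_i-G_i(p_i))\big]\le0\qquad\text{for all $i$ and all }z\in\cC_i.\label{eq:response}
\end{align}
In the interior of $\cC_i$, condition \eqref{eq:response} says that $p_i=W_i(\varphi(u_i-\log\theta_i)-e^{-n})$. If $\im\zeta_i$ takes both signs, the solution exists and is unique (Appendix~\ref{app:stability}).

\subsection{Solving the game with few comparisons}

The support of the solution is small but unknown. Algorithm~\ref{alg:attempt} finds it by raising the level from $0$ to $L$. It reads a column of $\widehat K$ only when that candidate is close to entering the support, as measured by the score
\[
\sigma_i(v)=\max\{\re(\bar zv):z\in\cC_i,\ \re z=1\}.
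\]
The path of solutions has polylogarithmic length in $\ell_1$, so few candidates ever come close. This remains true when the equilibria at intermediate levels are poorly covered.

\begin{algorithm}[ht]
\caption{One attempt, with parameter $n$}\label{alg:attempt}
\begin{algorithmic}[1]
\STATE Draw $N\sim\mathrm{Poisson}(t(\Theta-e^{-n}))$, and independent $\theta_i\sim\mathrm{Unif}[e^{-n},\Theta]$, $U_i\sim\mathrm{Unif}[0,1]$ and $\zeta_i$ for $i\in[N]$.
\STATE \textbf{Fail} unless the draw is \emph{regular}: $N\le2t\Theta$, all $U_i\ge e^{-n}$, and $\im\zeta_i$ takes each sign at least twice.
\STATE Generate candidates $y_1,\dots,y_N$. Let $(p,u)$ be the solution at level $0$, and let $S=\emptyset$.
\FOR{$j=1,\dots,t$}
\STATE Add to $S$ every $i$ with $\sigma_i(u_i)\ge\log(\theta_i/n)-1$. Compare each new member with all candidates.
\STATE Solve the game restricted to $S$ at level $jL/t$. Extend $p$ by zero and $u$ by \eqref{eq:linear}.
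\ENDFOR
\STATE \textbf{Fail} if $|p_i|>8|W_i|$ for some $i$.\label{line:check}
\STATE Generate finalists $y_1',\dots,y_m'$ and compare each with all members of $S$.
\STATE Set $u_l'=L\sum_i\widehat K(y_l',y_i)p_i-\lambda$. Set $a_l=\re e^{u_l'}$ if $|\im u_l'|\le1$, and $a_l=0$ otherwise.
\STATE \textbf{Fail} if $\sum_la_l>2m$. Otherwise \textbf{return} $y_l'$ with probability $a_l/(2m)$, and \textbf{fail} with the remaining probability.
\end{algorithmic}
\end{algorithm}

\begin{prop}[cost]\label{prop:cost}
On a regular draw, the loop of Algorithm~\ref{alg:attempt} ends with the solution of the full sparse game at level $L$. An attempt uses at most $2t\Theta+m$ generations, and its expected number of comparisons is $\lesssim Ct^2$.
\end{prop}

Let $\cS_n$ run up to $n$ independent attempts and return the first output, if there is one.

\begin{prop}[relative accuracy]\label{prop:accuracy}
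Under Assumption~\ref{asmp:cov}, an attempt succeeds with probability at least $0.4$, and
\[
|\PP(\cS_n\text{ returns }y)-\pi^\star(y)|\le e^{-n/6}\,\pi^\star(y)\qquad\text{for every }y .
\]
\end{prop}

The error must be relative. A response may have density as small as $e^{-1/\beta}$, and probability given to it in excess cannot be taken back later.

\subsection{Removing the remaining error}

From here on, $\cS_n$ is run with $3C$ in place of $C$. Let $n_0$ be the smallest permitted value of $n$, and put
\[
n_k=2^kn_0,\qquad \alpha_k=1-e^{-n_k/10},\qquad M_k=N_k^{10},
\]
where $N_k$ is the value of $n(\lceil2t\Theta\rceil+m)$ at $n=n_k$. We regard $\cS_{n_k}$ as a randomized rule that is given the tournament on $N_k$ ordered draws and selects at most one of them. All stages of Algorithm~\ref{alg:exact} share one sequence of draws and one tournament, revealed only as needed.

\begin{algorithm}[ht]
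\caption{Exact \WIND}\label{alg:exact}
\begin{algorithmic}[1]
\STATE \emph{Stage $0$:} with probability $\alpha_0$, run $\cS_{n_0}$ and \textbf{return} its output if there is one.
\FOR{stage $k=1,2,\dots$}
\STATE Complete the tournament $T$ on the first $M_k$ draws.
\STATE For a uniformly random ordering of the vertices of $T$, compute the probability $H_k(i)$ that stages $0,\dots,k-1$ return vertex $i$, and the probability $V_k(i)$ that $\cS_{n_k}$ does.
\STATE If $\alpha_kV_k\ge H_k$ coordinatewise, \textbf{return} $y_i$ with probability $\big(\alpha_kV_k(i)-H_k(i)\big)/\big(1-\sum_jH_k(j)\big)$.\label{line:test}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rmk}[scope]
Our bounds count queries. An attempt solves $t+1$ monotone variational inequalities of polynomial size. The later stages add only $O(1)$ expected queries, but they average over all orderings, and we claim no bound on their running time. We have not optimized the logarithmic factors. The hard instances in Theorem~\ref{thm:lower} are non-transitive.
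\end{rmk}

\section{Conclusion}

The equilibrium of the regularized win rate game can be sampled exactly from the reference model and a judge. Up to logarithmic factors, the price is $C/\beta^2$ generations and $C/\beta^4$ comparisons, and even a rough sample costs as much. It remains open whether the optimal exact sampler can run in polynomial expected time, and whether token-level access to the reference model can replace $C$ by a smaller quantity.

\appendix
\section{Proofs}

We use three standard inequalities.
\begin{itemize}
\item Hoeffding's inequality, for sampling with or without replacement \cite{hoeffding}.
\item Freedman's inequality, in discrete or continuous time \cite{freedman,geer}: a real martingale started at $0$, with jumps at most $b$ in modulus, reaches modulus $x$ while its predictable variation is at most $v$ with probability at most $2e^{-x^2/(2(v+bx))}$.
\item For the uniform measure on $[-1,1]^k$, $\PP(A)\PP(B)\le e^{-\mathrm{dist}(A,B)^2/4}$ in the Euclidean distance. This holds for the standard Gaussian measure \cite{maurey}, of which the uniform measure is a $1$-Lipschitz image.
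\end{itemize}
Skew-symmetry enters through one identity. For complex $h$ with $\sum_ih_i=0$, real $\ell$ and complex $\lambda$,
\begin{equation}\label{eq:skew}
\re\langle h,\ \ell Kh-\lambda\one\rangle=0 .
\end{equation}

\subsection{Proof of Lemma~\ref{lm:weights} and properties of the link}

The probability attached to a root $z$ is $-4z/(n^2(1-z)^2)$. Take the value and the derivative at $x=1$ of the identity $\sum_zx/(x-z)=nx^n/(x^n+1)$. They give $\sum_zz/(1-z)=-n/2$ and $\sum_zz/(1-z)^2=-n^2/4$. So the total mass is $1$ and $\E\zeta=1$. For $2\le k\le n$, $\E\zeta^k$ is a multiple of $\sum_zz(1-z)^{k-2}$, which vanishes because $\sum_zz^j=0$ for $1\le j<n$. Finally, for $z=e^{\mathrm i\vartheta}$ with $\vartheta\in(0,2\pi)$ an odd multiple of $\pi/n$, we have $\zeta=n\sin(\vartheta/2)e^{\mathrm i(\vartheta-\pi)/2}$. Since $n$ is even, the remaining claims follow. \qed

\medskip
Consequently every $z\in\cC_i$ satisfies
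\begin{equation}\label{eq:cone}
\re z\ge|z|/(2n),\qquad \operatorname{sign}(\im\zeta_i)\,\im z\ge|z|/(2n).
\end{equation}
In particular, \eqref{eq:linear} implies $\norm p_1\le2n$, and $\sigma_i$ is $2n$-Lipschitz.

\begin{lm}[link]\label{lm:link}
The function $\varphi$ has a holomorphic inverse $\chi$ on $\Sigma\setminus\{0\}$, real on the positive axis, with $|\im\chi|\le n^{-2}$ and $\chi(e^{-n})\ge-\log n$. If $z,z'\in\Sigma$ have moduli in $[e^{-5n},e^{5n}]$, then $|\chi(z)|\lesssim1$, $|z\chi'(z)|\asymp1$, and
\begin{equation}\label{eq:mono}
\re\big[\,\overline{W_i(z-z')}\,(\chi(z)-\chi(z'))\big]\gtrsim|W_i|\,\frac{|z-z'|^2}{|z|+|z'|}.
\end{equation}
\end{lm}
\begin{proof}
Let $\psi(v)=v/n-e^{-v}$ on $|\im v|<\pi/2$. There $\re\psi'\ge1/n$, so $|\psi(v)-\psi(v')|\ge|v-v'|/n$. Also $|\im\psi(v)|\ge|\im v|/n$. Hence the image of $\psi$ meets the strip $|\im w|<1/n$ in a nonempty open and relatively closed set, and so contains the strip. Put $\chi=\psi^{-1}\circ\Log$. Then $|\im\chi|\le n^{-2}$, and $\psi(-\log n)<-n$ gives the bound on $\chi(e^{-n})$. Moreover,
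\[
|\chi(z)|\le n|\Log z+1|,\qquad \frac1{z\chi'(z)}=\frac1n+e^{-\chi(z)}=\frac{1+\chi(z)}n-\Log z .
\]
These give the size bounds and $|\arg\chi'|\le2n^{-2}$. The left side of \eqref{eq:mono} is $|z-z'|^2$ times the average of $\re(\overline{W_i}\chi')$ over the segment $[z',z]$, and $\re(\overline{W_i}\chi')\ge|W_i\chi'|/(2n)$.
\end{proof}

\subsection{Stability of the sparse game}\label{app:stability}

Condition \eqref{eq:response} says that $\nu_i=u_i-G_i(p_i)$ is normal to the cone $\cC_i$ at $p_i$. Equivalently,
\begin{equation}\label{eq:normal}
\re(\bar p_i\nu_i)=0\qquad\text{and}\qquad\re(\bar z\nu_i)\le0\quad\text{for all }z\in\cC_i .
\end{equation}
If $\im\zeta_i$ takes both signs, then $\{p:p_i\in\cC_i,\sum_ip_i=1\}$ is a nonempty compact polytope. The variational inequality for the continuous map $G(p)-\ell\widehat Kp$ has a solution on it, and the multiplier rule for polyhedra gives \eqref{eq:linear}--\eqref{eq:response} \cite{facchinei}. For regular draws, uniqueness is the case $E=\emptyset$, $r=0$ of the next lemma.

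\begin{lm}[stability]\label{lm:stability}
Let $(p,u)$ and $(p',u')$ satisfy \eqref{eq:linear} at the same level. Let $E$ be a set of indices with $m_E:=\sum_{i\in E}(|p_i|+|p_i'|)\le n^{-3}$. For $i\notin E$, suppose that $|W_i|\ge e^{-3n}$ and that both $(p_i,u_i)$ and $(p_i',u_i'+r_i)$ satisfy \eqref{eq:response}. Suppose also that $\sum_{i\notin E}|W_i|\le e^n$. Put $d_i=|p_i|+|p_i'|+e^{-n}|W_i|$ and $\varrho^2=\sum_{i\notin E}d_i|r_i|^2$. Then
\[
\norm{u-u'}_\infty\lesssim L\varrho+L^2m_E .
\]
If $E=\emptyset$, then also $\norm{p-p'}_1\lesssim\varrho$.
\end{lm}
\begin{proof}
Let $h=p-p'$, $V=\norm{u-u'}_\infty$ and $H^2=\sum_{i\notin E}|h_i|^2/d_i$. By \eqref{eq:skew}, \eqref{eq:response} and \eqref{eq:mono},
\[
0=\re\langle h,u-u'\rangle\ge n^{-O(1)}H^2-\varrho H-m_EV .
\]
Since $\sum_{i\notin E}d_i\lesssim1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:l1}
\norm h_1\lesssim\varrho+\sqrt{m_EV}+m_E .
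\end{equation}

It remains to bound $\delta=\lambda-\lambda'$, since $|u_i'-u_i-\delta|\le L\norm h_1$ for all $i$. For $i\notin E$, \eqref{eq:normal} gives
\[
\re[\bar p_i(u_i'-u_i)]\le|p_i|\,|G_i(p_i')-G_i(p_i)|+|p_i||r_i|\lesssim|h_i|+d_i|r_i| .
\]
The last step uses the bound on $\chi'$ if $|h_i|\le|p_i|/2$, and the bound on $\chi$ otherwise. Summing over an index set $A$, with $p(A)=\sum_{i\in A}p_i$, we obtain
\[
\re\big[\overline{p(A)}\,\delta\big]\le B+m_E|\delta|,\qquad\text{where }0\le B\lesssim L\norm h_1+\varrho .
\]
The same holds with $p'$ and $-\delta$. Taking all indices gives $|\re\delta|\le B+m_E|\delta|$. Next take $A_\pm=\{i:\pm\im\zeta_i>0\}$. By \eqref{eq:cone} and $\sum_ip_i=1$, we have $\pm\im p(A_\pm)\ge1/(4n)$ and $0\le\re p(A_\pm)\le1$. Hence $|\im\delta|\le8n(B+m_E|\delta|)$. As $m_E\le n^{-3}$, it follows that $|\delta|\lesssim B$. So $V\lesssim L(\varrho+\sqrt{m_EV}+m_E)$ by \eqref{eq:l1}, which implies the claim.
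\end{proof}

\subsection{Proof of Proposition~\ref{prop:cost}}

On a regular draw, let $(p^j,u^j)$ be the solution of the full game at level $jL/t$.

\paragraph{Step 1: the loop follows the path.} Apply Lemma~\ref{lm:stability} at level $jL/t$, with $p'=p^{j+1}$, $r=(L/t)\widehat Kp^{j+1}$ and $u'=u^{j+1}-r$. It gives $\norm{u^{j+1}-u^j}_\infty\lesssim L^2/t$, so each score changes by at most $1$ in a step. By \eqref{eq:normal} and \eqref{eq:mono}, $p_i^{j}=0$ if and only if $\sigma_i(u_i^{j})\le G_i(0)$. Also $G_i(0)\ge\log(\theta_i/n)$. By induction, $S$ contains the support of $p^j$ when the $j$-th restricted game is solved. By uniqueness, its solution is the restriction of $(p^j,u^j)$.

\paragraph{Step 2: the path is short.} Apply the lemma again with $p'=p^{j+1}$, now taking $u'=\frac j{j+1}u^{j+1}$ and $r_i=\frac1{j+1}G_i(p_i^{j+1})$. This is allowed because \eqref{eq:normal} is invariant under nonnegative scaling of $\nu_i$. As $|G_i|\lesssim1$, we get $\norm{p^{j+1}-p^j}_1\lesssim1/(j+1)$. Therefore
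\begin{equation}\label{eq:envelope}
\sum_i\max_j|p_i^j|\le\norm{p^0}_1+\sum_{j<t}\norm{p^{j+1}-p^j}_1\lesssim1 .
\end{equation}
Call $i$ \emph{heavy} if the draw is regular and $\max_j|p_i^j|\ge1/(30t)$. By \eqref{eq:envelope}, the number of heavy indices is $\lesssim t$.

\paragraph{Step 3: an index that is read is often heavy.} Condition on everything except $(\theta_i,U_i)$. We may assume that the draw is regular when $U_i\ge1/2$, since otherwise nothing is read. Solve the game without candidate $i$ at each level, extend the solution to $i$ by \eqref{eq:linear} with $p_i=0$, and let $\sigma$ be the largest resulting score of $i$. The number $\sigma$ does not depend on $(\theta_i,U_i)$.

If $\theta_i>ne^{\sigma+1}$, these solutions solve the full game, and $i$ never enters $S$.

Now suppose $\theta_i\le e^{\sigma-1}$ and $U_i\ge1/2$. We claim that $i$ is heavy. If not, then $|p_i^j|\le|W_i|/10$ for all $j$. Since $|\varphi(v)|\ge1/e$ when $\re v\ge0$, this forces $\re G_i(p_i^j)\le\log\theta_i$. Then \eqref{eq:normal} and $|\im\chi|\le n^{-2}$ give $\sigma_i(u_i^j)\le\log\theta_i+2/n$. By Lemma~\ref{lm:stability} with $E=\{i\}$, deleting $i$ changes $u_i^j$ by $\lesssim L^2/t$. So $\sigma<\log\theta_i+1$, a contradiction.

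Since $\theta_i$ is uniform,
\[
\PP(i\in S)\le\PP(\theta_i\le ne^{\sigma+1})\le e^2n\big(\PP(\theta_i\le e^{\sigma-1})+e^{-n}\big)\le e^2n\big(2\PP(i\text{ is heavy})+e^{-n}\big).
\]
Summing over $i$ gives $\E|S|\lesssim t$. The number of comparisons is at most $(2t\Theta+m)|S|$. \qed

\subsection{Two lemmas on subsampling a game}

The first lemma is crude, and we apply it only to very large samples. The second works at the optimal sample size.

\begin{lm}[large samples]\label{lm:crude}
(a) Let $u$ be the log-density of a game $(K,q)$. Suppose a real vector $\tilde u$ and $\tilde p=qe^{\tilde u}$ satisfy $|\sum_i\tilde p_i-1|\le\eta\le\frac12$ and $\norm{\tilde u-LK\tilde p+\tilde\lambda\one}_\infty\le L\eta$ for some $\tilde\lambda$. Then $\norm{u-\tilde u}_\infty\le10L^2\eta$.

(b) Under Assumption~\ref{asmp:cov}, form the tournament on $M$ draws, with the uniform reference distribution. One fixed response may be added with reference mass zero. If $4C/M\le\eta\le\frac12$, then except with probability $2(M+2)e^{-M\eta^2/(2C^2)}$, its log-density satisfies $|u_i-u^\star(y_i)|\le10L^2\eta$ at all vertices. For uniform $\mu$ and a deterministic judge, this also holds for draws without replacement.
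\end{lm}
\begin{proof}
(a) Normalize $\tilde p$. This shifts $\tilde u$ by at most $2\eta$ and leaves a residual $r$ with $\norm r_\infty\le\frac32L\eta$. Let $p=qe^u$. By Pinsker's inequality and \eqref{eq:skew},
\[
\norm{p-\tilde p}_1^2\le\langle p-\tilde p,u-\tilde u\rangle\le\norm{p-\tilde p}_1\norm r_\infty .
\]
So any two coordinates of $u-\tilde u$ differ by at most $(L+2)\norm r_\infty$. They are neither all positive nor all negative, because both measures have mass one.

(b) Apply (a) with $\tilde u_i=u^\star(y_i)$. Given $y_i$, the average $\frac1M\sum_j\widehat K_{ij}e^{u^\star(y_j)}$ has terms in $[-C/2,C/2]$ and mean within $2C/M$ of $(K\pi^\star)(y_i)$. Apply Hoeffding's inequality to each of these averages and to $\frac1M\sum_je^{u^\star(y_j)}$.
\end{proof}

\begin{lm}[complex-weighted samples]\label{lm:martingale}
Let $(K,q)$ be a game on at most $e^{2n}$ indices, with log-density $u^0\le\log(2C)$, and let $\varepsilon=n^{-5}$. Take a Poisson process of points $(j,\theta)$ with intensity $tq_j\,d\theta$ on $e^{-n}\le\theta\le2ne^{u_j^0}$, carrying independent weights $W=3U^2\zeta/(t\gamma)$ with $U\sim\mathrm{Unif}[0,1]$. There is a random vector $\tilde u$ with
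\[
\norm{\tilde u-u^0}_\infty\le2\varepsilon\qquad\text{and}\qquad|\E e^{\tilde u_i-u_i^0}-1|\le e^{-n/2}\quad\text{for all }i,
\]
which with probability at least $1-e^{-n}$ satisfies, for some $\tilde\lambda$,
\begin{equation}\label{eq:analytic}
\tilde p_j=\sum_{\text{points at }j}W\varphi(\tilde u_j-\log\theta),\qquad\sum_j\tilde p_j=1,\qquad\tilde u=LK\tilde p-\tilde\lambda\one .
\end{equation}
\end{lm}
\begin{proof}
Give the points independent uniform arrival times in $[0,1]$. At time $s$, consider the system
\begin{equation}\label{eq:system}
u=LKF(u)-\lambda\one,\qquad\sum_jF_j(u_j)=1,\qquad F_j(v)=(1-s)q_je^v+\sum_{\text{points arrived at }j}W\varphi(v-\log\theta).
\end{equation}
At $s=0$ it is solved by $u^0$, and at $s=1$ it is \eqref{eq:analytic}. We show that its solution is almost a martingale, with small variation.

\paragraph{Step 1: linear response.} Work in the ball $\norm{u-u^0}_\infty\le3\varepsilon$. There every point has
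\[
|\varphi|\le e^2,\qquad 1/n\le|\varphi'/\varphi|\le3n,\qquad|\varphi''/\varphi|\lesssim1,\qquad|\arg\varphi|+|\arg\varphi'|=O(n^{-4}).
\]
So each summand $a$ of $F_j$ or of $F_j'$ has $\re a\ge|a|/(2n)$, and its modulus varies by at most a factor $2$ over the ball. Whenever $|\sum_jF_j(u_j)-1|\le\frac12$, the numbers $D_j=F_j'(u_j)$ therefore satisfy
\begin{equation}\label{eq:D}
\re D_j\gtrsim|D_j|,\qquad\sum_j|D_j|\asymp1,\qquad|D_j|\gtrsim(1-s)q_je^{u_j^0},\qquad\sup_{\rm ball}|F_j''|\lesssim|D_j| .
\end{equation}
For a source vector $\xi$, the linearized system is $v=LK(Dv+\xi)-\dot\lambda\one$ with $\sum_j(D_jv_j+\xi_j)=0$. Write $\norm v_D^2=\sum_j|D_j||v_j|^2$. Any solution satisfies
\[
\norm v_D^2\lesssim\sum_j|\xi_j||v_j|\qquad\text{and}\qquad\norm v_\infty\lesssim L(\norm v_D+\norm\xi_1).
\]
The first bound is \eqref{eq:skew}. The second holds because the coordinates of $v$ differ by at most $L\norm{Dv+\xi}_1$, and the smallest modulus is $\lesssim\norm v_D$. Thus the linearized system has a unique solution $v=R\xi$, and
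\begin{equation}\label{eq:R}
\norm{R\xi}_\infty\lesssim L^2\norm\xi_1,\qquad\norm{R\xi}_D\lesssim L\norm\xi_1,\qquad\sum_j|R_{ij}|^2|D_j|\lesssim L^2 .
\end{equation}
For the last bound, note that $\norm{R\xi}_\infty\lesssim L(\sum_j|\xi_j|^2/|D_j|)^{1/2}$ when $\xi$ is supported where $D_j\ne0$, and take $\xi_j=\overline{R_{ij}}|D_j|$.

\paragraph{Step 2: arrivals.} Suppose $u$ solves \eqref{eq:system} and $\norm{u-u^0}_\infty\le\varepsilon$. Add a point $(j,\theta)$ whose weight is a complex variable $z$, with $|z|\le12n/t$. This radius is at least $4\max|W|$. The derivative $\dot u$ in $z$ solves the linearized system with the source $\varphi+z\varphi'\dot u_j$ at index $j$. Since $L^2|z\varphi'|\lesssim L^2/t$, the second term can be absorbed in \eqref{eq:R}. So the Jacobian is invertible, $\norm{\dot u}_\infty\lesssim L^2$ and $\norm{\dot u}_D\lesssim L$. These bounds keep the solution inside the ball and the added mass below $\frac12$. The implicit function theorem therefore continues the solution holomorphically to the whole disc, and the increment $\Delta u$ satisfies
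\begin{equation}\label{eq:jump}
\norm{\Delta u}_\infty\lesssim L^2/t,\qquad\norm{\Delta u}_D\lesssim L/t .
\end{equation}
Between arrivals, the solution follows $du/ds=-R(qe^u)$. Stop when $\norm{u-u^0}_\infty\ge\varepsilon$ or $s=1$, and let $\tilde u$ be the stopped value. Then $\norm{\tilde u-u^0}_\infty\le2\varepsilon$.

\paragraph{Step 3: the drift.} Let $f$ be $u_i-u_i^0$ or $e^{u_i-u_i^0}$, and expand it in the weight $z$ of an arriving point. We have $\E W=1/(t\gamma)$, and the terms of degree $2,\dots,n$ have mean zero. By Cauchy's estimates, the higher terms total $O(4^{-n})$. Points arrive at rate at most $2nt$. So the drift of $f$ is
\[
\frac{\partial f}{\partial u_i}\sum_jR_{ij}q_j\Big(\frac1\gamma\int\varphi(u_j-\log\theta)\,d\theta-e^{u_j}\Big)+O(nt4^{-n}),
\]
where the integral is over $e^{-n}\le\theta\le2ne^{u_j^0}$. By \eqref{eq:average}, the bracket is bounded by the two omitted tails, which are $O(e^{-n})$ and $O(e^{u_j^0-n})$. Hence the drift has modulus at most $e^{-n/2}$. This proves the claim on the mean.

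\paragraph{Step 4: the variation.} Let $\omega$ be the arrival intensity of $(j,\theta,W)$, and let $Q=\max_i\int|\Delta u_i|^2d\omega$ at the current state. Subtracting the equations before and after an arrival gives $\Delta u=R\xi+R\xi'$. Here $\xi$ is the new mass, which sits at $j$ and is $\lesssim1/t$. The vector $\xi'$ is the Taylor remainder of $F$, with $|\xi'_k|\lesssim|D_k||\Delta u_k|^2$. By \eqref{eq:D}, \eqref{eq:R}, \eqref{eq:jump} and Cauchy--Schwarz,
\begin{align*}
\int|(R\xi)_i|^2d\omega&\lesssim\frac1t\sum_jq_je^{u_j^0}|R_{ij}|^2\lesssim\frac{L^2}t\min\Big\{\frac1{1-s},L^2\Big\},\\
\int|(R\xi')_i|^2d\omega&\lesssim\int\norm{\Delta u}_D^2\sum_k|R_{ik}|^2|D_k||\Delta u_k|^2\,d\omega\lesssim\frac{L^4}{t^2}\,Q .
\end{align*}
The second term can be absorbed, so $Q$ obeys the first bound. Integrating over $s$, the predictable variation of each $u_i$ is $\lesssim(1+2\log L)L^2/t\lesssim L^2/t$. For large $c_1$, this variation and the jump sizes are at most $n^{-13}$. By Freedman's inequality for the real and imaginary parts, a given coordinate moves by $\varepsilon$ with probability at most $4e^{-n^2}$. A union bound finishes the proof.
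\end{proof}

\subsection{Proof of Proposition~\ref{prop:accuracy}}

Fix $y$ with $\mu(y)>0$ and condition on $y_1'=y$. Let $X=a_1e^{-u^\star(y)}$, with $X=0$ if one of the three checks in Algorithm~\ref{alg:attempt} fails. By symmetry among the finalists, an attempt returns $y$ with probability $\frac12\pi^\star(y)\E X$. It suffices to show that $|\E X-1|\le e^{-n/5}$, because all $n$ attempts then fail with probability at most $0.6^n$.

\paragraph{Step 1: pass to a finite pool.} For the analysis only, form the tournament on $\lceil e^n\rceil$ draws and on an extra vertex $0$, of mass zero, that carries $y$. Let $u^0$ be its log-density. Lemma~\ref{lm:crude}(b) with $\eta=e^{-n/3}$ gives $|u_i^0-u^\star(y_i)|\le e^{-n/4}$ at all vertices, except with probability $e^{-n}$.

Let the attempt take its other draws uniformly from this pool, and read its comparisons from the pool. Given that no vertex is drawn twice, this has the law of the real attempt. So the two can be coupled to agree except with probability $e^{-0.9n}$.

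Call candidate $i$ \emph{relevant} if $\theta_i\le2ne^{u_i^0}$. The relevant candidates form the Poisson process of Lemma~\ref{lm:martingale}. Let $\tilde u,\tilde p$ be given by that lemma, with $\tilde p_i=0$ for the other candidates. On the exceptional pools, put $\tilde u=u^0$.

\paragraph{Step 2: the algorithm finds this solution.} Assume that the draw is regular and \eqref{eq:analytic} holds. Put $v_i=\tilde u_i-\log\theta_i$ and $z_i=p_i/W_i+e^{-n}$. Let $\tilde z_i=\varphi(v_i)$ for relevant $i$, and $\tilde z_i=e^{-n}$ otherwise. Then $|\arg\tilde z_i|\le n^{-3}/2$ and $e^{-3n}\le|\tilde z_i|\le e^2$. Taking $z=\tilde p_i$ in \eqref{eq:response} and using \eqref{eq:skew},
\[
\sum_i\re\big[\,\overline{(p_i-\tilde p_i)}\,(\chi(z_i)-v_i)\big]\le0 .
\]
For relevant $i$, we have $v_i=\chi(\tilde z_i)$ and $p_i-\tilde p_i=W_i(z_i-\tilde z_i)-e^{-n}W_i$. For the other $i$, we have $p_i-\tilde p_i=W_i(z_i-\tilde z_i)\in\cC_i$. The number $\chi(\tilde z_i)-v_i$ then has real part at least $\frac12$ and imaginary part at most $2\varepsilon$ in modulus, so replacing $v_i$ by $\chi(\tilde z_i)$ can only lower the term. Now \eqref{eq:mono} gives
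\[
\sum_i|W_i|\frac{|z_i-\tilde z_i|^2}{|z_i|+|\tilde z_i|}\lesssim e^{-n}\sum_i|W_i|\lesssim Ce^{-n},
\]
and Cauchy--Schwarz gives $\norm{p-\tilde p}_1\lesssim\sqrt Ce^{-n/2}$.

Choose $i$ with $|\tilde p_i|\ge1/N$. Then $p_i$ is interior to $\cC_i$, so $|u_i-\tilde u_i|=|\chi(z_i)-\chi(\tilde z_i)|\lesssim N\sqrt Ce^{-n/2}$. This controls $\lambda-\tilde\lambda$. Extending $u$ to the whole pool by \eqref{eq:linear}, we get $\norm{u-\tilde u}_\infty\le e^{-n/4}$.

The remaining checks pass. If $p_i\ne0$, then \eqref{eq:normal} and \eqref{eq:cone} give $\re G_i(p_i)\le\re u_i+1$. So $\re\chi(z_i)\le2n$, $|z_i|\le e^2$ and $|p_i|\le8|W_i|$. Each $a_l$ is at most $1.1$ times the value of $e^{u^0}$ at its vertex. These values are at most $2C$, and for $l\ge2$ they are independent with mean $1$. By Chernoff's bound, $\sum_la_l\le2m$ except with probability $e^{-n}$. A draw is irregular with probability at most $e^{-0.9n}$. Altogether,
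\begin{equation}\label{eq:good}
X=\re e^{\tilde u_0-u_0^0}+O(e^{-n/4})\qquad\text{outside an event of probability at most }e^{-n/2}.
\end{equation}

\paragraph{Step 3: the exceptional event contributes little.} We show that $\E X^2=O(1)$. Let $Z=\re u_1'-u^\star(y)$ if the draw is regular and passes line~\ref{line:check}, and $Z=-\infty$ otherwise. Then $X\le\min\{e^Z,e^{L+n}\}$, and $\PP(|Z|\le1)\ge\frac12$ by Step~2.

Take two independent copies of the candidate sample, and complete the tournament on their union and $y$. Put $g_i=U_i$ on the first copy and $g_i=-U_i$ on the second. Let $\mathcal G$ record the randomly ordered union, with its responses, thresholds, $\zeta_i$ and comparisons. Given $\mathcal G$, the vector $g$ is uniform on a cube $[-1,1]^k$. The two copies of $Z$ are $Z(g)$ and $Z(-g)$, where $Z(g)$ is computed from the candidates with $g_i>0$.

Let $Z(g)$ and $Z(g')$ be finite, and suppose $\Delta=\norm{g-g'}_2^2\le n(L+n)$. Write $U_i=\max(g_i,0)$ and $U_i'=\max(g_i',0)$. Apply Lemma~\ref{lm:stability} to the two solutions, extended to the union and $y$. Let the complement of $E$ consist of the $i$ with $U_i>0$ and $U_i'/U_i\in[\frac12,2]$. For these $i$, the change of weight is an error $|r_i|\lesssim|U_i-U_i'|/U_i$, and $d_i\lesssim U_i^2/t$ by line~\ref{line:check}. For $i\in E$, the same line gives $|p_i|+|p_i'|\lesssim(U_i-U_i')^2/t$. Thus $\varrho^2+m_E\lesssim\Delta/t$, and in particular $m_E\le n^{-3}$. For large $c_1$, the lemma yields
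\[
|Z(g)-Z(g')|\le1+\Delta/n .
\]
So for $4\le s\le L+n$, the sets $A=\{Z\ge s\}$ and $B=\{|Z|\le1\}$ are at squared distance at least $ns/2$. Since the two copies are independent,
\[
\tfrac12\PP(Z\ge s)\le\PP(g\in A,\,-g\in B)\le\E\sqrt{\PP(g\in A|\mathcal G)\,\PP(g\in B|\mathcal G)}\le e^{-ns/16}.
\]
Hence $\E X^2=O(1)$. By \eqref{eq:good}, Lemma~\ref{lm:martingale} and Cauchy--Schwarz, $|\E X-1|=O(e^{-n/4})$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Proposition~\ref{prop:accuracy} concerns independent draws, whereas Algorithm~\ref{alg:exact} samples a tournament without replacement. The following lemma connects the two.

\begin{lm}\label{lm:poly}
Let $N\ge4$ and $M=N^{10}$. Let $f$ be a real polynomial of degree at most $N$ in at most $M$ variables, with $|f(\one+h)|\le1$ whenever $h\ge0$ and $\sum_jh_j\le M/N$. Obtain $f^\circ$ from $f$ by deleting all monomials with a repeated variable. Then $|f^\circ(\one)-f(\one)|\le32/N^2$.
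\end{lm}
\begin{proof}
Write $f(\one+h)=\sum_ac_ah^a$. Each multi-index $a$ involves at most $N$ variables, and $|f|\le1$ when these $h_j$ range over $[0,M/N^2]$ and the others vanish. Markov's inequality for polynomials says that on an interval of length $l$, differentiation multiplies the supremum of a polynomial of degree at most $N$ by at most $2N^2/l$. So $|c_a|\le B^{|a|}$ with $B=2N^4/M$.

The deletion acts on each variable separately. It turns $(x-1)^j$ into a polynomial with value $(-1)^j(1-j)$ at $x=1$, which is zero for $j=1$. Therefore
\[
|f^\circ(\one)-f(\one)|\le\Big(1+\sum_{j\ge2}(j-1)B^j\Big)^M-1\le e^{4MB^2}-1\le32/N^2.\qedhere
\]
\end{proof}

For $k\ge1$, call a tournament $T$ on $M_k$ vertices \emph{$k$-good} if its log-density $u^T$, for the uniform reference distribution, is at most $\log C+2^{-k}$. Lemma~\ref{lm:crude}(b) with $\eta=2^{-k}/(10L^2)$ gives two facts.
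\begin{enumerate}
\item[(i)] The tournament of stage $k$ is $k$-good except with probability $e^{-N_k}$.
\item[(ii)] For $k\ge2$, a random sub-tournament on $M_{k-1}$ vertices of a $k$-good tournament is $(k-1)$-good except with probability $e^{-N_{k-1}}$.
\end{enumerate}

\paragraph{Step 1: the targets increase.} Let $T$ be $k$-good. Let $V_k(i)$ and $V_{k-1}(i)$ be the probabilities that $\cS_{n_k}$ and $\cS_{n_{k-1}}$ select vertex $i$ under a random ordering of $T$. We claim that
\begin{equation}\label{eq:increase}
\alpha_kV_k(i)-\alpha_{k-1}V_{k-1}(i)\ge e^{-N_{k-1}} .
\end{equation}
Write $N=N_k$ and $M=M_k$. For a sequence $J\in[M]^N$ of vertices, let $b_J$ be $\alpha_k$ times the probability that $\cS_{n_k}$ selects $i$ on input $J$, minus the same quantity for $k-1$. Put
\[
\Phi(x)=M^{-N}\sum_Jb_J\,x_{J_1}\cdots x_{J_N}.
\]
Since $b_J=0$ unless $J$ contains $i$, $\Phi$ is divisible by $x_i$. Let $f$ be the polynomial $\Phi/x_i$ evaluated at $x_i=0$.

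Take $x_i\in(0,1]$ and $x_j=1+h_j$ for $j\ne i$, with $h$ as in Lemma~\ref{lm:poly}. Then $q=x/\sum_jx_j$ is within $3/N$ of uniform in $\ell_1$. By Lemma~\ref{lm:crude}(a), the log-density $u^q$ of the game $(T,q)$ is within $60CL^2/N\le0.1$ of $u^T$. So $e^{u^q}\le3C$. Proposition~\ref{prop:accuracy} applies to this game, with the deterministic judge $T$. Its errors at $n_k$ and $n_{k-1}$ are much smaller than $\alpha_k-\alpha_{k-1}$, so
\[
\Phi(x)=\Big(\frac{\sum_jx_j}M\Big)^Nq_i\,e^{u_i^q}\,(\alpha_k-\alpha_{k-1})\,(1+\epsilon),\qquad|\epsilon|\le\tfrac12 .
\]
Let $x_i\to0$. On the set in Lemma~\ref{lm:poly}, $f$ lies between two positive absolute multiples of $\Upsilon=(\alpha_k-\alpha_{k-1})e^{u_i^T}/M$. By that lemma, $f^\circ(\one)\ge c\Upsilon$ for an absolute $c>0$.

On the other hand, $f^\circ(\one)$ is $M^{-N}$ times the sum of $b_J$ over sequences without repetition. This is the left side of \eqref{eq:increase} times a factor in $(0,1]$. Finally, $c\Upsilon\ge e^{-L-n_k}\ge e^{-N_{k-1}}$, which proves \eqref{eq:increase}.

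\paragraph{Step 2: good tournaments pass the test.} The vectors $H_k$ and $V_k$ do not depend on the ordering of the vertices. So if the test in line~\ref{line:test} passes, then stages $0,\dots,k$, run on a random ordering of $T$, return $i$ with probability exactly $\alpha_kV_k(i)$.

We show by induction that every $k$-good $T$ passes. For $k=1$ we have $H_1=\alpha_0V_0$. For $k\ge2$, condition on the set of the first $M_{k-1}$ vertices, and use the induction hypothesis and (ii). In both cases $H_k\le\alpha_{k-1}V_{k-1}+e^{-N_{k-1}}$, which is at most $\alpha_kV_k$ by \eqref{eq:increase}.

\paragraph{Step 3: exactness and cost.} The draws and their tournament are exchangeable, so reordering them at random does not change their law. By Step~2, (i) and Proposition~\ref{prop:accuracy}, for every $A\subseteq\mathcal Y$,
\[
\PP(\text{stages }0,\dots,k\text{ return an element of }A)\ge\alpha_k(1-e^{-n_k/6})\,\pi^\star(A)-e^{-N_k}.
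\]
This also holds for $k=0$. Letting $k\to\infty$ shows that the algorithm stops almost surely and that its output has law $\pi^\star$.

Taking $A=\mathcal Y$ shows that stage $k\ge1$ is reached with probability at most $3e^{-n_k/20}$. It makes at most $M_k^2\le e^{n_k/100}$ queries. So these stages together cost $O(1)$ in expectation. Stage $0$ makes at most $2.5$ attempts in expectation, and Proposition~\ref{prop:cost} with Wald's identity gives the stated bounds. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: the instance.} Put $\kappa=8/C$, $A=44\log C$ and $b=2\beta A$. For small $c$, $b\le88c/\Lambda\le\frac12$. There are two blocks of responses, each of mass $\frac12$. A response $z$ in the first block has a label $s(z)$, equal to $\pm1$ with probability $\kappa/2$ each and to $0$ otherwise. A response $y$ in the second block has a uniform label $r(y)\in\{0,1\}$. Comparisons within a block are ties. A comparison of $z$ with $y$ returns $(1+X_{zy})/2$, where $X_{zy}=\pm1$ has mean $b\,s(z)r(y)$.

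In the equilibrium of this game on five types, let $\bar r=\pi^\star(r=1)$, $\bar s=\pi^\star(s=1)-\pi^\star(s=-1)$ and $Z=e^{\lambda^\star}$. By \eqref{eq:fixed},
\[
\pi^\star(r=0)=\frac1{4Z},\qquad\bar r=\frac{e^{-A\bar s}}{4Z},\qquad\bar s=\frac{\kappa\sinh(A\bar r)}{2Z},\qquad\frac34\le Z\le1+\frac\kappa2\sinh(A\bar r)=1+\bar sZ .
\]
If $\bar s\le\frac12$, then $Z\le2$. Otherwise $A\bar r\le Ae^{-A/2}\le1$, and again $Z\le2$. If $A\bar s\le1$, then $\bar r\ge1/22$ and $\bar s\ge\kappa\sinh(2\log C)/4>1$, which is impossible. Hence
\begin{equation}\label{eq:gap}
\pi^\star(r=0)-2\pi^\star(r=1)\ge(1-2/e)/8>0.033 .
\end{equation}
Every type has mass at least $\kappa/4$, so the density is at most $C/2$.

Now draw $M$ responses and all their comparisons once and for all. Use the result as an instance, with uniform $\mu$ and a deterministic judge. By Lemma~\ref{lm:crude}(b), with probability tending to $1$ as $M\to\infty$, it satisfies Assumption~\ref{asmp:cov} and the left side of \eqref{eq:gap} exceeds $0.033$.

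Suppose a sampler violates one of the two bounds. Abort it when that resource would exceed $200$ times the bound, and call this cap $N$ for generations or $Q$ for comparisons. Aborting has probability at most $0.005$ on a valid instance. Averaging over the instance, for large $M$,
\begin{equation}\label{eq:need}
\PP(\text{the output has }r=0)-2\,\PP(\text{the output has }r=1)\ge0.02 .
\end{equation}
We may assume that the sampler knows the blocks and never repeats a comparison.

\paragraph{Step 2: little is learned about $s$.} Let $\hat s_z$ be the posterior mean of $s(z)$, given all labels $r$, the sampler's randomness and draws, and the comparisons so far. The labels $s(z)$ stay independent under this posterior, and each $\hat s_z$ is a martingale started at $0$. Let $V=\E\sum_z\hat s_z^2$ at the end of the run. We claim that
\begin{equation}\label{eq:V}
V\le\kappa N\quad\text{under the first cap},\qquad V=O(\kappa b^2Q)\quad\text{under the second}.
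\end{equation}
The first bound holds because $\hat s_z=0$ until $z$ is compared, and at that time $s(z)^2$ has conditional mean $\kappa$.

For the second, let $S_z$ be the sum of the observed $X_{zy}$ with $r(y)=1$, frozen once $|S_z|\ge1/b$. A comparison increases $\sum_zS_z^2$ by at most $3$ in conditional expectation, so $\E\sum_zS_z^2\le3Q$. Up to and including the time of freezing, the likelihood ratios of $s(z)=\pm1$ against $s(z)=0$ are $(1-b^2)^{d/2}e^{\pm S_z\operatorname{artanh}b}$, where $d$ is the number of terms in $S_z$. So $|\hat s_z|=O(\kappa b|S_z|)$, and $s(z)\ne0$ has posterior probability $O(\kappa)$. If $z$ freezes, the final $\hat s_z^2$ therefore has conditional mean $O(\kappa)=O(\kappa b^2S_z^2)$. Summing over $z$ proves \eqref{eq:V}.

With the bounds in the theorem, either case gives $b^2V=O(c/\Lambda)$.

\paragraph{Step 3: little is learned about any $r(y)$.} By Doob's inequality, $\E\sum_z\max\hat s_z^2\le4V$, where the maximum is over time. The predictable variations of the $\hat s_z$ have total mean $V$. So on an event $\mathcal E$ of probability at least $0.995$, these two sums add up to at most $1000V$.

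Fix $y$ with $r(y)=0$. Changing $r(y)$ to $1$, with the other labels $r$ fixed, multiplies the probability of the transcript by
\[
\mathcal L_y=\prod_z(1+b\,\hat s_zX_{zy})\ge\exp\Big(b\,\Xi_y-b^2\sum_z\hat s_z^2\Big),\qquad\Xi_y=\sum_z\hat s_zX_{zy},
\]
where $z$ ranges over the responses compared with $y$. As the run proceeds, $\Xi_y$ is a martingale with jumps at most $2$. Indeed, a comparison with $y$ adds a fair sign times $\hat s_z$, and any other comparison moves at most one $\hat s_z$. On $\mathcal E$, the predictable variation of $\Xi_y$ is at most $1000V$.

Apply Freedman's inequality from the first time $y$ is compared. Since $b$ and $b^2V$ are $O(c/\Lambda)$, the conditional probability that $\mathcal E$ holds and $\mathcal L_y<\frac12$ is at most $e^{-10\Lambda}$ for small $c$. At most $e^{4\Lambda}$ responses of the second block are compared, and $\mathcal L_y=1$ for the others. So with probability at least $0.99$, every $y$ with $r(y)=0$ has $\mathcal L_y\ge\frac12$. Since each $r(y)$ is uniform,
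\[
\PP(\text{the output has }r=1)=\sum_y\E\big[\mathcal L_y;\ \text{the output is }y,\ r(y)=0\big]\ge\tfrac12\big(\PP(\text{the output has }r=0)-0.01\big).
\]
This contradicts \eqref{eq:need}. \qed

\end{document}
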